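# Worst-case critical values for hierarchical loglinear models with linear constraints on the expected cell frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\phi$-divergence tests of $r$ homogeneous linear constraints on the expected counts of a hierarchical loglinear model. Sampling is Poisson or multinomial, the table is fixed and the cell probabilities are positive. The usual $\chi^2_r$ limit needs a rank condition that can fail, and we ask which critical values keep the asymptotic size for all constraints and all null parameters. For a decomposable model with $g\ge2$ generators, $gr$ degrees of freedom always suffice, and at least $g(r-1)$ are needed when every variable has $r$ or more levels. For a non-decomposable model with $I$ levels per variable and fixed $r$, the least valid critical value has exact order $I^\kappa$, where $\kappa\ge2$ is a number of disjoint paths in the interaction graph. At any level $\alpha\le1/2$, the nominal test is pointwise asymptotically valid for every single constraint if and only if the model is decomposable.

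## 1 Introduction

Let $n=(n_1,\dots,n_k)^T$ be a contingency table obtained by Poisson or multinomial sampling, whose mean vector follows a loglinear model $\log m=X\theta$. A loglinear model with linear constraints (LMLC) requires in addition that $C^Tm=0$, for a known $k\times r$ matrix $C$. These models go back to Haber and Brown [10]. Martín and Pardo [12] developed minimum $\phi$-divergence inference for them. Their theorem on nested hypotheses [12, Section 4.2] gives the limit $\chi^2_r$ for the statistics that compare an LMLC with the unconstrained loglinear model.

Let $L$ consist of $C$ and the sampling constraints. The definition in [12] asks $L$ to have full column rank. The argument needs more: $X^T\operatorname{diag}(m)L$ must have full column rank at the true mean. We call such a point *regular*. Regularity is automatic when the columns of $L$ lie in the column space of $X$, but not in general. For example, take independence in an $I\times I$ table with $I\ge3$, and impose marginal homogeneity together with $\sum_i m_{ii}=I^{-1}\sum_{i,j}m_{ij}$. These $I$ linearly independent constraints force a uniform table, so the limit is $\chi^2_{2I-2}$ and not $\chi^2_I$.

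At non-regular points, the work of Chernoff [5] and Drton [6] identifies the limit as the squared distance from a normal vector to a tangent cone. Drton shows that it can be larger or smaller than the nominal law. Drton and Xiao [7] prove that certain Wald tests are conservative at singularities. Andrews and Mikusheva [1] bound minimum distance statistics through the curvature of the null hypothesis. Bei and Navjeevan [2] give conditions under which the nominal critical value survives degeneracy in two dimensions. For an arbitrary LMLC the obvious safe choice is one degree of freedom per loglinear parameter, and we know of no earlier improvement of it that covers all constraints.

Our purpose is to find how much of the theorem in [12] can be kept without regularity. The table is fixed as the sample size grows, and its probabilities are positive. A critical value is *valid* if the asymptotic size is at most $\alpha$ for every $C$ and at every null parameter. For a hierarchical model with $g$ generators we prove the following.

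1. If the model is decomposable, the $\chi^2_{gr}$ quantile is valid however many levels the variables have. If $g\ge2$ and every variable has at least $r\ge2$ levels, nothing below the $\chi^2_{g(r-1)}$ quantile is valid.
2. If the model is not decomposable and every variable has $I$ levels, the least valid critical value lies between the chi-square quantiles with $(I-1)^\kappa$ and $gr+\binom g2I^\kappa$ degrees of freedom. The exponent $\kappa\ge2$ is given in Definition 2. One constraint is enough for the lower bound.
3. For $r=1$ and $\alpha\le1/2$, the nominal $\chi^2_1$ quantile is valid if and only if the model is decomposable.

The last statement adds a characterization of decomposability to those collected by Geiger, Meek and Sturmfels [9].

Section 2 fixes the notation, and Section 3 reduces the statistics to distances. Section 4 proves the three results. Section 5 gives sharper bounds for independence and quasi-symmetry in two-way tables.

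## 2 Basic notation and definitions

Vectors in $\mathbb R^k$ are functions of the cell, and products, exponentials and logarithms act cell by cell. Let $W$ be the column space of $X$. It has dimension $t$ and contains the constants. The true mean is $Np$, where $p$ belongs to the set $\mathcal P$ of positive probability vectors with $\log p\in W$. Unless stated otherwise, norms, orthogonality and standard normal vectors refer to
$$\langle z,z'\rangle=\sum_ip_iz_iz_i'.$$

We test $M_2=\{m\in M_1:C^Tm=0\}$ within $M_1=\{m:\log m\in W\}$. Under multinomial sampling both sets are also subject to $\sum_i m_i=N$. Let $D_\phi(a,b)=\sum_ib_i\phi(a_i/b_i)$, where $\phi$ is convex, $\phi(1)=\phi'(1)=0$ and $\phi''(1)>0$. Let $\hat m_b$ minimize $D_{\phi_2}(n,\cdot)$ over $M_b$. The letter $T$ stands for either of the statistics of [12],
$$\frac{2}{\phi_1''(1)}D_{\phi_1}(\hat m_1,\hat m_2),\qquad \frac{2}{\phi_2''(1)}\{D_{\phi_2}(n,\hat m_2)-D_{\phi_2}(n,\hat m_1)\}.$$
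They include the likelihood ratio and Pearson statistics. We write $Q_d(x)=\Pr(\chi^2_d>x)$, and $\chi^2_d(1-\alpha)$ for the $(1-\alpha)$-quantile.

**Definition 1.** For $x>0$, the worst-case size and the least valid critical value are
$$a_r(x)=\sup_{p,C}\ \limsup_{N\to\infty}\Pr(T>x),\qquad q_r(\alpha)=\inf\{x:a_r(x)\le\alpha\}.$$
The supremum is over $p\in\mathcal P$ and matrices $C$ with at most $r$ columns, linearly independent, such that $C^Tp=0$.

Now let the cells be $i=(i_v)_{v\in V}$. Every variable has at least two levels, numbered from $0$. For $A\subseteq V$, let $F_A$ be the space of functions of $i_A$. A hierarchical model has $W=\sum_{A\in\Delta}F_A$, where $\Delta$ is a family of $g$ pairwise incomparable sets covering $V$, the *generators*. A *face* is a subset of a generator. The interaction graph joins two variables when they lie in a common generator. For $U\subseteq V$, let $\Delta_U$ consist of the maximal sets among the $A\cap U$.

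A *reduction* of $\Delta$ is a pair of proper subsets $V_1,V_2$ with union $V$, such that $V_1\cap V_2$ is a face and each generator lies in $V_1$ or in $V_2$. If there is none, $\Delta$ is *prime*. It is *decomposable* if $g=1$ or if it has a reduction with $\Delta_{V_1}$ and $\Delta_{V_2}$ decomposable.

**Definition 2.** Consider all $U\subseteq V$ with $\Delta_U$ prime, and all pairs $A\ne B$ of generators of $\Delta_U$. Let $\kappa$ be the largest number of vertex-disjoint paths from $A$ to $B$ in the graph of $\Delta_U$. A vertex of $A\cap B$ counts as a path. If there is no such pair, put $\kappa=0$.

A cycle with its edges as generators has $\kappa=2$. In particular, so does the model of no three-factor interaction. The model of all $s$-factor interactions among more than $s\ge2$ variables has $\kappa=s$.

The exponent can be far smaller than the generators. Take two disjoint generators of size $s\geq 2$, and join each of two further variables to all $2s$ variables by generators of size two. Then $\kappa=2$, although $t$ has order $I^s$ when all variables have $I$ levels.

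**Lemma 3.** *If $\Delta$ is decomposable, then $\kappa=0$. Otherwise $\kappa\ge2$, and there are disjoint sets $P_0,\dots,P_\kappa\subseteq V$, each connected in the interaction graph, such that:*

*(i) no generator meets all of them;*

*(ii) one generator meets all but $P_0$, another meets all but $P_1$, and some generator meets both $P_0$ and $P_1$.*

*Proof.* A set $U$ with $\Delta_U$ prime lies on one side of every reduction of $\Delta$. If $\Delta$ is decomposable, $U$ therefore lies in a single generator, and $\kappa=0$. Conversely, if every prime $\Delta_U$ has one generator, then $\Delta$ is decomposable by induction.

Let $A\ne B$ be generators of a prime $\Delta_U$. Its graph stays connected when $A\cap B$ is deleted. Otherwise a component $K$ would give the reduction $K\cup(A\cap B)$, $U\setminus K$. Hence there are at least $|A\cap B|+1$ disjoint paths from $A$ to $B$. Since the graph is connected, some two generators intersect, and so $\kappa\ge2$.

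Fix $U$ attaining $\kappa$. Among all pairs $A\ne B$ in $\Delta_U$ and all systems of $\kappa$ disjoint paths from $A$ to $B$, choose one with the fewest vertices. As $|A\cap B|<\kappa$, some path has at least two vertices. Let $P_0$ consist of its first vertex and $P_1$ of its other vertices. Let $P_2,\dots,P_\kappa$ be the remaining paths.

Suppose $A'\in\Delta_U$ meets all $\kappa$ paths. If $A'\ne A$, it meets each path only in the last vertex, since otherwise we could cut the paths at $A'$ and get a smaller system. Likewise, if $A'\ne B$, it meets each path only in the first vertex. Thus $A'$ is $A$ or $B$, the generator $A$ misses $P_1$, and $B$ misses $P_0$. This proves (i). For (ii), use generators of $\Delta$ containing $B$, $A$ and the first edge of the split path. $\square$

## 3 Minimum $\phi$-divergence estimators

The next lemma is Chernoff's approximation [5], in a form that covers all $\phi$ and allows the constraints to change with $N$. Put
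$$\mathcal V_N=\{z\in W:\ C^T(p\,e^{z/\sqrt N})=0\}.$$
This set is closed, contains $0$, and is invariant under the addition of constants.

**Lemma 4.** *Let $p$ and $C$ depend on $N$, with $C^Tp=0$ and with $p$ converging in $\mathcal P$. The estimators exist with probability tending to one. For any choice of minimizers, on a suitable probability space,*
$$T=\operatorname{dist}^2(Z,\mathcal V_N)+o_P(1),$$
*where $Z$ is standard normal in $W$.*

*Proof.* Put $Y=\sqrt N\{n/(Np)-1\}$ and $m(z)=Np\,e^{z/\sqrt N}$. Since $Y$ is tight, we may work on an event where it is bounded. There $D_{\phi_2}(n,Np)=O(1)$.

The function $b\mapsto b\phi_2(n_i/b)$ is convex and nonnegative. As $b/n_i\to1$ it equals $\{\phi_2''(1)/2+o(1)\}(b-n_i)^2/n_i$. Hence $D_{\phi_2}(n,m)\le D_{\phi_2}(n,Np)$ forces $m-n=O(\sqrt N)$. The minimizers therefore exist, and they have the form $m(\hat z_b)$ with $\hat z_b$ bounded.

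Uniformly for bounded $z,z'$, Taylor's formula gives
$$\frac{2D_\phi(n,m(z))}{\phi''(1)}=\|Y-z\|^2+o(1),\qquad \frac{2D_\phi(m(z),m(z'))}{\phi''(1)}=\|z-z'\|^2+o(1).$$
Let $\Pi$ be the projection on $W$. By Pythagoras' theorem, $\hat z_1=\Pi Y+o(1)$ and $\|\Pi Y-\hat z_2\|^2=\operatorname{dist}^2(\Pi Y,\mathcal V_N)+o(1)$. Both statistics thus equal $\operatorname{dist}^2(\Pi Y,\mathcal V_N)+o(1)$.

The same holds under multinomial sampling. There $Y$ is orthogonal to the constants, and the normalization replaces a bounded $z$ by its translate with $\langle z,1\rangle=o(1)$. In this case, add to $Y$ an independent $N(0,1)$ multiple of the constant vector, which does not change the distance.

In both schemes $\sqrt p\,Y$ now converges in law to $N(0,I_k)$. Skorokhod's representation and the Lipschitz property of the distance finish the proof. $\square$

## 4 $\phi$-divergence test statistics

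### 4.1 Upper bounds

Call a subspace $H\subseteq W$ a *block* if $\log(1+y)\in W$ for all $y\in H$ with $y>-1$. In a hierarchical model, every subspace of an $F_A$ with $A\in\Delta$ is a block.

We satisfy the constraints one block at a time. The same device gives lower bounds on the size of multiaffine varieties over finite fields; see Milićević [13].

**Lemma 5.** *Suppose that for every $p\in\mathcal P$ there are mutually orthogonal blocks $H_1,\dots,H_g$ whose sum has codimension at most $e$ in $W$. Then, for every compact $\mathcal K\subset\mathcal P$ and $x>0$,*
$$\limsup_{N\to\infty}\ \sup_{p\in\mathcal K}\ \sup_{C:\,C^Tp=0}\Pr(T>x)\le Q_{gr+e}(x),\tag{1}$$
*where $C$ has at most $r$ columns.*

*Proof.* By compactness it suffices to treat the sequences of Lemma 4. Let $Z_b$ be the projection of $Z$ on $H_b$. For $b=1,\dots,g$ in turn, let $y_b$ be the projection of $Z_b$ on the subspace
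$$K_b=\Big\{y\in H_b:\ C^T\Big(p\,y\prod_{a<b}(1+y_a/\sqrt N)\Big)=0\Big\}.$$
Starting from $C^Tp=0$, induction gives $C^T\{p\prod_{a\le b}(1+y_a/\sqrt N)\}=0$ for each $b$. Since $\|y_b\|\le\|Z\|$, with probability tending to one the point
$$z=\sqrt N\sum_b\log(1+y_b/\sqrt N)=\sum_by_b+o_P(1)$$
is defined and belongs to $\mathcal V_N$.

The subspace $K_b$ depends only on $Z_1,\dots,Z_{b-1}$, and it has codimension at most $r$ in $H_b$. Given those vectors, $\|Z_b-y_b\|^2$ is therefore chi-square with at most $r$ degrees of freedom. The component of $Z$ orthogonal to all the blocks adds an independent chi-square with at most $e$ degrees of freedom. So $\|Z-\sum_by_b\|^2$ is stochastically at most $\chi^2_{gr+e}$, and Lemma 4 applies. $\square$

The next theorem supplies the blocks for hierarchical models.

**Theorem 6.** *Consider a hierarchical model with $g$ generators and at most $I$ levels per variable. Put $e=0$ if it is decomposable and $e=\binom g2I^\kappa$ otherwise. Then the hypothesis of Lemma 5 holds. In particular (1) holds, and $a_r(x)\le Q_{gr+e}(x)$ for all $x>0$.*

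*Proof.* We prove the following by induction on $|V|$. For every face $S$ there are subspaces $H_A\subseteq F_A$, $A\in\Delta$, orthogonal to each other and to $F_S$, such that $F_S\oplus\bigoplus_AH_A$ has codimension at most $e$ in $W$. The theorem follows by taking $S=\emptyset$ and adding the constants to one of the subspaces.

If $g=1$, take $F_V\ominus F_S$.

Suppose that $\Delta$ is prime and $g\ge2$. Order the generators so that $S\subseteq A_1$, and put
$$H_{A_1}=F_{A_1}\ominus F_S,\qquad H_{A_b}=\{z\in F_{A_b}:z\perp F_{A_a}\text{ for all }a<b\}\quad(b\ge2).$$
For $a<b$, Menger's theorem gives a set $R$ of at most $\kappa$ variables that meets every path from $A_a$ to $A_b$. As $p$ factorizes over the generators, $i_{A_a}$ and $i_{A_b}$ are conditionally independent given $i_R$ under $p$ (the global Markov property [11]).

Any $z\in F_{A_b}$ orthogonal to $F_R$ is therefore orthogonal to $F_{A_a}$. Since $\dim F_R\le I^\kappa$, the codimension of $H_{A_b}$ in $F_{A_b}$ is at most $(b-1)I^\kappa$. Summing over $b$ gives the claim.

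Suppose finally that $V_1,V_2$ is a reduction. Put $R=V_1\cap V_2$, and assume without loss of generality that $S\subseteq V_1$. Let $W_j$ be the space of the model $\Delta_{V_j}$. Summing out the variables outside $V_j$ produces a function of the face $R$, so the marginal of $p$ on $V_j$ belongs to that model. Moreover $i_{V_1}$ and $i_{V_2}$ are conditionally independent given $i_R$. Hence
$$W=W_1\oplus(W_2\ominus F_R)$$
is an orthogonal sum.

Apply the induction hypothesis to $\Delta_{V_1}$ with the face $S$, and to $\Delta_{V_2}$ with the face $R$. Assign each resulting subspace to an $F_A$ containing it, and add those assigned to the same $A$.

Neither submodel has exponent larger than $\kappa$, which settles the case $\kappa=0$. Each generator of $\Delta_{V_j}$ is either $R$ or a generator of $\Delta$ not contained in $R$. If $R$ is a generator of both submodels, it is also one of $\Delta$. Their numbers of generators thus satisfy $g_1+g_2\le g+1$, and so $\binom{g_1}2+\binom{g_2}2\le\binom g2$. $\square$

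### 4.2 One constraint in a decomposable model

For a single constraint no correction is needed at the usual levels. The proof uses the concentration of measure around the zero set of an eigenfunction. For closed manifolds this phenomenon is studied by Funano and Sakurai [8]. We need a Gaussian version with explicit constants.

**Theorem 7.** *In a decomposable model, $a_1(x)=Q_1(x)$ for every $x\ge4/9$.*

*Proof.* A constraint that fixes the ratio of two cells makes $\mathcal V_N$ a hyperplane. Hence $a_1\ge Q_1$.

For the converse, fix $p$ and a constraint vector $c$ with $c^Tp=0$. By Theorem 6, $W$ is an orthogonal sum of blocks $H_1,\dots,H_g$. For $y=\sum_by_b\in W$ put
$$f(y)=c^T\Big(p\prod_b(1+y_b)\Big).$$
If $y$ is bounded and $f(y/\sqrt N)=0$, then $\mathcal V_N$ contains a point $y+o(1)$, as in Lemma 5. We may thus assume $f\not\equiv0$.

The polynomial $f$ vanishes at $0$ and is affine in each block. As the blocks are orthogonal, it is harmonic. Its lowest nonzero homogeneous part $h$, of degree $j\ge1$, is also harmonic. By the maximum principle, $h$ takes both signs in every ball centred at one of its zeros. Since $N^{j/2}f(y/\sqrt N)\to h(y)$ locally uniformly, every zero of $h$ is a limit of points of $\mathcal V_N$. By Lemma 4,
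$$\limsup_N\Pr(T>s^2)\le\Pr(D\ge s),\qquad D=\operatorname{dist}(Z,\{h=0\}).$$
Let $G$ be the standard normal upper tail. We must show that $\Pr(D\ge s)\le2G(s)$ for $s\ge2/3$. For $j=1$ this is an equality, so let $j\ge2$.

Harmonicity and Euler's identity give $\nabla^2h-y\cdot\nabla h=-jh$. Let $u$ be Lipschitz with compact support in $\{h\ne0\}$. Gaussian integration by parts yields $E\,\nabla h\cdot\nabla(u^2/h)=jEu^2$, all functions being evaluated at $Z$. Therefore
$$E|\nabla u|^2-jEu^2=E\,h^2|\nabla(u/h)|^2\ge0.$$
The inequality $E|\nabla u|^2\ge 2Eu^2$ extends to bounded Lipschitz $u\ge0$ vanishing on $\{h=0\}$: apply it to $(u-\delta)_+$ times a cutoff and pass to the limit.

Take $u=\sinh(\sqrt2\min\{D,s\})$. Almost everywhere, $|\nabla u|^2\le2+2u^2$ on $\{D<s\}$ and $\nabla u=0$ on $\{D\ge s\}$. Thus $\sinh^2(\sqrt2s)\Pr(D\ge s)\le\Pr(D<s)$, that is,
$$\Pr(D\ge s)\le\cosh^{-2}(\sqrt2s).\tag{2}$$

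Put $\psi(s)=\log\{2G(s)\cosh^2(\sqrt2s)\}$. We have $\psi(2/3)>0$, because $2G(2/3)>1/2$ and $\cosh^2(2\sqrt2/3)>2$. Birnbaum's inequality [3] states that $-G'(s)/G(s)\le(s+\sqrt{s^2+4})/2$ for $s\ge 0$. It gives
$$\psi'(s)\ge2\sqrt2\tanh(\sqrt2s)-\tfrac12\big(s+\sqrt{s^2+4}\big).$$
The right side is concave, and it exceeds $0.6$ at $s=2/3$ and $0.3$ at $s=2$. So $\psi>0$ on $[2/3,2]$, and (2) proves the claim on this interval.

Finally, (2) gives $\Pr(D\ge2)<0.014<G(2)$. By the Gaussian isoperimetric inequality [4], if a set has measure at least $1-G(a)$, its $b$-neighbourhood has measure at least $1-G(a+b)$. Applied to $\{D<2\}$, this gives $\Pr(D\ge s)\le G(s)$ for $s\ge2$. $\square$

### 4.3 Lower bounds

We use constraints that vanish to first order on the model, together with a distribution under which their positive coefficients fall on rare cells.

**Lemma 8.** *Let $w\in W$, and let $\nu\in\mathbb R^k$ satisfy $\sum_i\nu_iz_i=0$ for all $z\in W$. Call the cell $i$ light if $w_i>0$ and heavy otherwise. Let $\mathcal L$ be the set of light cells with $\nu_i>0$. Suppose that:*

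*(a) there is a heavy cell, and exactly $r-1$ light cells have $\nu_i<0$;*

*(b) $W$ contains $d\ge1$ vectors that vanish on the heavy cells and have linearly independent restrictions to $\mathcal L$.*

*Then $a_r(x)\ge Q_d(x)$ for all $x>0$.*

*Proof.* For $0<\varepsilon<1$ let $p=\varepsilon^w/\Lambda$, where $\Lambda=\sum_i\varepsilon^{w_i}$. Fix a heavy cell $o$ and impose
$$\sum_i\nu_i\frac{m_i}{p_i}=0,\qquad \frac{m_i}{p_i}=\frac{m_o}{p_o}\quad\text{for each light }i\text{ with }\nu_i<0.$$
These $r$ constraints are linearly independent, and $p$ satisfies them.

Let $z_N\in\mathcal V_N$ converge to $z$. The constant and linear terms of the first constraint vanish, so
$$0=\sum_i\nu_ie^{z_{N,i}/\sqrt N}=\frac1{2N}\sum_i\nu_iz_{N,i}^2+O(N^{-3/2}).$$
Hence $\sum_i\nu_iz_i^2=0$. The other constraints give $z_i=z_o$ at the light cells with $\nu_i<0$. So $z$ lies in the closed cone
$$\mathcal T=\Big\{z\in W:\sum_{i\in\mathcal L}z_i^2\le K\sum_{i\text{ heavy}}z_i^2\Big\},$$
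where $K$ does not depend on $\varepsilon$. By Lemma 4 and Fatou's lemma,
$$\liminf_N\Pr(T>x)\ge\Pr\{\operatorname{dist}^2(Z,\mathcal T)>x\}.$$

Let $\delta>0$ be the least value of $w$ on the light cells. These cells have $p_i\le\varepsilon^\delta/\Lambda$. On the span of the vectors in (b) we therefore have
$$\|z\|^2\le K'\varepsilon^\delta\Lambda^{-1}\sum_{i\in\mathcal L}z_i^2,$$
with $K'$ independent of $\varepsilon$. By the min–max principle, the quadratic form $\sum_{\mathcal L}z_i^2$ on $W$ has $d$ eigenvalues of size at least $\Lambda/(K'\varepsilon^\delta)$. Let $\Pi_*$ project on the span of $d$ corresponding eigenvectors.

Heavy cells have $p_i\ge1/\Lambda$, so $\sum_{\text{heavy}}z_i^2\le\Lambda\|z\|^2$. Consequently
$$\|\Pi_*z\|\le\eta\|z\|\quad(z\in\mathcal T),\qquad \eta^2=KK'\varepsilon^\delta.$$
A point of $\mathcal T$ nearest to $Z$ has norm at most $2\|Z\|$. Thus $\operatorname{dist}(Z,\mathcal T)\ge\|\Pi_*Z\|-2\eta\|Z\|$. Here $\|\Pi_*Z\|^2\sim\chi^2_d$ and $\|Z\|^2\sim\chi^2_t$ for every $\varepsilon$. Let $\varepsilon\to0$. $\square$

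The first application shows that the factor $g$ in Theorem 6 cannot be reduced for any generating class.

**Theorem 9.** *If a hierarchical model has $g\ge2$ generators and every variable has at least $r\ge2$ levels, then $a_r(x)\ge Q_{g(r-1)}(x)$ for all $x>0$.*

*Proof.* For $U\subseteq V$ and $1\le j<r$, let $i(U,j)$ be the cell with level $j$ on $U$ and level $0$ elsewhere. For $z\in W$, the function $U\mapsto z_{i(U,j)}$ is a sum of functions of $U\cap A$, $A\in\Delta$. Its Möbius transform is therefore supported on faces, and inversion gives
$$z_{i(V,j)}=\sum_{B\text{ face}}\mu_Bz_{i(B,j)},\qquad \mu_B=\sum_{B'\supseteq B,\ B'\text{ face}}(-1)^{|B'\setminus B|}.$$
In particular $\mu_A=1$ for each generator $A$. Writing $\delta_i$ for the indicator of cell $i$, put
$$\nu=\sum_{j=1}^{r-1}\Big(\sum_{B\text{ face}}\mu_B\delta_{i(B,j)}-\delta_{i(V,j)}\Big),\qquad w=\sum_{j=1}^{r-1}\sum_{A\in\Delta}1\{i_v=j\text{ for all }v\in A\}.$$
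Then $\nu$ annihilates $W$.

A face $B$ that is not a generator contains no generator, so $i(B,j)$ is heavy. The light cells in the support of $\nu$ are thus the $i(A,j)$, where $\nu=1$, and the $r-1$ cells $i(V,j)$, where $\nu=-1$. The $g(r-1)$ indicators that make up $w$ vanish on the heavy cells. Their restrictions to $\mathcal L$ form an identity matrix. Lemma 8 applies. $\square$

The second application shows that the exponent $\kappa$ cannot be reduced either.

**Theorem 10.** *If a hierarchical model is not decomposable and every variable has at least $I\ge2$ levels, then*
$$a_1(x)\ge Q_d(x)\quad(x>0),\qquad d=\max\{2,(I-1)^\kappa\}.$$

*Proof.* Take $P_0,\dots,P_\kappa$ from Lemma 3. Call a cell *coherent* if it has a constant level $y_j<I$ on each $P_j$ and level $0$ elsewhere. The restriction $\bar W$ of $W$ to the coherent cells is the sum, over $A\in\Delta$, of the spaces of functions of $(y_j:P_j\cap A\ne\emptyset)$.

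It suffices to construct the data of Lemma 8 for $\bar W$. To see this, let $w^0$ be the total number of

- edges inside some $P_j$ whose ends have different levels,
- variables outside $\bigcup_jP_j$ with a nonzero level, and
- variables with level at least $I$.

Then $w^0\in W$. Since the $P_j$ are connected, $w^0$ is zero on the coherent cells and positive on all others. Extend $\nu$ by zero, and extend $w$ and the $d$ vectors to elements of $W$. Adding a large multiple of $w^0$ to $w$ makes every other cell light, and (a) and (b) are preserved.

Now put
$$\nu(y)=\big(1-I\cdot1\{y_0=y_1\}\big)\prod_{j=2}^\kappa\big(1-I\cdot1\{y_j=0\}\big),$$
$$w(y)=1\{y_2\cdots y_\kappa\ne0\}-1\{y_0=y_1\}.$$
The sum of $\nu$ over any one coordinate is zero, so $\nu$ annihilates $\bar W$ by Lemma 3(i). By Lemma 3(ii), $w\in\bar W$. A cell is light exactly when $y_2,\dots,y_\kappa\ne0$ and $y_0\ne y_1$, and there $\nu=1$.

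For $a\in\{1,\dots,I-1\}$ and $b\in\{1,\dots,I-1\}^{\kappa-1}$, consider the vector
$$1\{(y_2,\dots,y_\kappa)=b\}\,\big(1\{y_0=a\}-1\{y_1=a\}\big).$$
It belongs to $\bar W$ by Lemma 3(ii), and it vanishes on the heavy cells. Evaluation at the light cells $y=(a,0,b)$ shows that these vectors are independent on $\mathcal L$. Lemma 8 gives the bound with $d=(I-1)^\kappa$.

Only $I=2$ remains. Choose a minimal $J\subseteq\{2,\dots,\kappa\}$ such that no generator meets all the $P_j$ with $j\in\{0,1\}\cup J$. By Lemma 3(ii), $J$ is not empty. Discard the other sets and define coherent cells as before. They form a cube $\{0,1\}^s$ with $s=|J|+2\ge3$.

By Lemma 3(ii) and minimality, any $s-1$ of the remaining sets are met by one generator. Hence $\bar W$ is exactly the annihilator of $\nu(y)=(-1)^{\sum_j y_j}$. Choose four cells $a,b,c,o$ with $\nu=1$. Lemma 8 applies with $w=\delta_a+\delta_b+\delta_c-3\delta_o$ and the two vectors $\delta_a-\delta_b$, $\delta_b-\delta_c$. $\square$

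Since $a_r\ge a_1$ and $\chi^2_1(1/2)>4/9$, Theorems 6, 7 and 10 combine as follows.

**Corollary 11.** *(a) For any hierarchical model and any $0<\alpha\le1/2$, we have $q_1(\alpha)=\chi^2_1(1-\alpha)$ if and only if the model is decomposable.*

*(b) If the model is not decomposable and every variable has $I$ levels, then for $r\ge1$ and $0<\alpha<1$,*
$$\chi^2_{(I-1)^\kappa}(1-\alpha)\le q_r(\alpha)\le\chi^2_{gr+\binom g2I^\kappa}(1-\alpha).$$
*In particular $q_r(\alpha)\asymp I^\kappa$ as $I\to\infty$ with $\Delta$, $r$ and $\alpha$ fixed.*

For the model of no three-factor interaction, the worst-case size of the nominal 5% test of one constraint thus exceeds $0.14$, $0.42$ and $0.9$ for $I=2$, $3$ and $4$.

**Remark 12.** Assuming regularity restores the pointwise $\chi^2_1$ limit, but the bound of Theorem 10 persists along sequences of regular models. Let $p$ and $c=\nu/p$ be as in Lemma 8. The analytic function $p'\mapsto c^Tp'$ is not constant on $\mathcal P$, because the product distributions span $\mathbb R^k$. By Sard's theorem there are $p_N=p+o(1/N)$ in $\mathcal P$ for which $\tau_N=c^Tp_N$ is a regular value.

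The LMLC with constraint vector $c-\tau_N1$ is regular at all its points and contains $p_N$. The expansion in Lemma 8 changes only by $o(1/N)$, so the same lower bound holds along this sequence.

## 5 Two-way tables: independence and quasi-symmetry

### 5.1 Independence

For the independence model, the least valid integer number of degrees of freedom is exactly $2r-1$ once the table is large enough.

**Theorem 13.** *Consider independence in a table with at least $r+1$ rows and $r+1$ columns, where $r\ge2$. Then*
$$Q_{2r-2}(x)<a_r(x)\le Q_{2r-1}(x)\qquad(x>0).$$

*Proof.* Fix $p$ and $C$, and use Lemma 5 with $g=2$ and $e=0$. If $y\mapsto C^T(py)$ has rank less than $r$ on $H_1$, the first step costs at most $r-1$ degrees of freedom, and the total is at most $2r-1$. Otherwise the implicit function theorem shows that $\mathcal V_N$ converges to a subspace of codimension $r$, and the limit is $\chi^2_r$. This proves the upper bound.

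For the lower bound let $p$ be uniform. Choose orthonormal row contrasts $u_1,\dots,u_r$ and orthonormal column contrasts $v_1,\dots,v_r$. For $\varepsilon>0$, let the columns of $C$ be
$$u_j-v_j\quad(j<r),\qquad \sum_{j<r}u_jv_j+\varepsilon u_rv_r.$$
Under independence, the mean of $u_jv_j$ is the product of the means. Write $\xi_j=\langle z,u_j\rangle$ and $\eta_j=\langle z,v_j\rangle$. Every limit point $z$ of the sets $\mathcal V_N$ then lies in
$$\mathcal T_\varepsilon=\Big\{\xi_j=\eta_j\ (j<r),\ \ \sum_{j<r}\xi_j^2+\varepsilon\xi_r\eta_r=0\Big\}.$$
As $\varepsilon\to0$, every limit point of these cones lies in $\mathcal T_0=\{\xi_j=\eta_j=0\ (j<r),\ \xi_r\eta_r\le0\}$.

Lemma 4 and two applications of Fatou's lemma give $a_r(x)\ge\Pr\{\operatorname{dist}^2(Z,\mathcal T_0)>x\}$. This squared distance is $\chi^2_{2r-2}$ plus an independent nonnegative variable that is positive with probability $1/2$. $\square$

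### 5.2 Quasi-symmetry

The quasi-symmetry model, used in the simulation study of [12], is not hierarchical. Its space $W$ consists of the sums of a symmetric table and a function of the row. Lemmas 5 and 8 still apply, and they determine the worst case to within two degrees of freedom.

**Theorem 14.** *For quasi-symmetry in an $I\times I$ table with $I\ge3$,*
$$Q_{I-2}(x)\le a_1(x)\le Q_I(x)\qquad(x>0).$$

*Proof.* The symmetric tables form a block of codimension $I-1$. Lemma 5 gives the upper bound.

Number the levels $1,\dots,I$. Let $\nu$ be $1$ at the cells $(i+1,i)$, $-1$ at the cells $(i,i+1)$, and zero elsewhere, with indices taken modulo $I$. It is antisymmetric with zero row sums, so it annihilates $W$.

For $\beta\in\mathbb R^I$, the table $z^\beta_{ij}=\beta_i-\beta_{\min(i,j)}$ belongs to $W$. Obtain $w$ from $z^{(1,\dots,I)}$ by subtracting $I-1$ at both $(1,I)$ and $(I,1)$. The light cells are those below the diagonal, except $(I,1)$. None of them has $\nu<0$, and $\mathcal L=\{(i+1,i):i<I\}$.

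The tables $z^\beta$ with $\beta_1=\beta_I=0$ vanish on the heavy cells. Their values $\beta_{i+1}-\beta_i$ on $\mathcal L$ determine $\beta$. Lemma 8 applies with $d=I-2$. $\square$

### 5.3 Conclusions

The rank condition behind the chi-square theory of LMLC can be dropped in a decomposable model at a cost of at most $g$ degrees of freedom per constraint. In every other hierarchical model, the cost of even one constraint grows as $I^\kappa$.

These results concern fixed critical values, with the sample size tending to infinity before the table grows. The examples behind Theorems 9, 10 and 14 use very unequal cell probabilities. The bound of Theorem 6 is uniform over all constraints and over compact parameter sets, whereas the upper bounds of Theorems 7 and 13 are proved only pointwise.

We have not determined the constant in front of $I^\kappa$. Nor have we closed the gap between $g(r-1)$ and $gr$ for general decomposable models. Theorems 7 and 13 suggest that, at the usual levels and in large tables, the least valid integer number of degrees of freedom is $g(r-1)+1$.
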